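# Overparameterization Does Not Suffice: A Law of Robustness for the Hidden-Layer Activations of Constant-Depth Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Nar & Sastry (2020) proposed that robustness requires rich hidden-layer activations. We prove a necessity theorem of this kind. Take $n$ inputs drawn uniformly from the sphere in $\mathbb R^d$, or a 1-Lipschitz image of such inputs, and a ReLU network of constant depth with arbitrary widths and weights. Call an example robustly classified if a Euclidean perturbation of constant radius at any layer leaves its label correct and its activations in the unit ball.

Suppose $n$ exceeds a sufficiently large power of $d$. With high probability, every such network whose robust training accuracy exceeds the Bayes accuracy by a constant has a hidden layer with $n/(d^{O(1)}\log^2 n)$ significant principal components. The exponents depend on the radius, on the excess accuracy and, exponentially, on the depth. For $d=n^{o(1)}$ the bound is $n^{1-o(1)}$, which is optimal, whereas counting parameters gives only a width of $n^{1/2+o(1)}$. The bound is false if only the input is perturbed.

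The same method applies to networks of depth $L$ with spectral norms at most one and coordinatewise 1-Lipschitz activations. Whatever their width, they fit random labels on these inputs with margin at most $O(\sqrt{L\log d/\log n})$. They also need depth $\Omega(d)$ to approximate all 1-Lipschitz functions on the sphere uniformly within $1/4$.

## 1. Introduction

A linear model can fit every labeling of $n$ examples only if their feature vectors are linearly independent. For a single layer, then, memorization requires rich signals. This argument disappears once the features are learned. A ReLU network with two hidden layers of width $O(\sqrt n)$ can fit $n$ arbitrary labels (Yun et al., 2019), so no layer needs a rank anywhere near $n$.

Nar & Sastry (2020) argued that the need for richness returns when we ask for robustness. They gave a rank condition on the activations under which convergence of gradient descent implies bounded weights. They observed through principal component analysis that ordinary training produces low-dimensional activations. They also proposed training against perturbations injected before every affine map of the network. Their rank condition is a sufficient one, and the necessity announced in their title was left unproved.

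To see what a necessity statement could look like, take $n$ unit vectors with pairwise inner products at most $1/2$, and give each of them its own neuron:

$$h_{1,i}(x)=3\,(x_i^\top x-0.8)_+\qquad\forall i\in[n].\tag{1}$$

The activation matrix is a multiple of the identity. Two more layers can attach any labels to these examples, and the resulting network tolerates perturbations of constant size in all layers at once (Section 4). The construction looks wasteful, since its second layer has order $n^2$ weights while the data consist of $nd$ numbers. One might expect a few more layers to allow a distributed representation of much lower dimension.

We show that a constant number of layers cannot do this when the inputs are random and $n$ is large compared with $d$. A network that fits noise and tolerates hidden-layer perturbations must contain a layer resembling (1).

### 1.1. Outline and Contributions

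Our lower bounds concern inputs that are uniform on a sphere, or a 1-Lipschitz image of such inputs. They hold with high probability for all networks at once, so the training method is irrelevant.

1. We prove a dichotomy for constant-depth ReLU networks whose activations stay bounded under perturbations of constant radius, for $n\ge d^{O(1)}$. Either every layer agrees approximately with a constant-degree polynomial on most of the sample, or some layer has $n/(d^{O(1)}\log^2n)$ significant principal components. Robustly fitting label noise forces the second alternative. No bound on the widths or the weights is assumed.

2. We show that spectrally normalized networks with coordinatewise 1-Lipschitz activations are always close to polynomials, both on the sample and on the population. At any width, fitting random labels with a constant margin then requires depth $\Omega(\log n/\log d)$.

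3. We give three constructions of depth three for well-separated points. They show that the first result is tight up to the factor $d^{O(1)}\log^2 n$, that it fails for input perturbations alone, and that the margin bound is tight up to a factor $O(\sqrt{\log d})$ at constant depth.

### 1.2. Related Work

Bubeck et al. (2021) conjectured that a two-layer network needs about one neuron per example to fit random labels with a constant Lipschitz bound. Shmalo (2026) proved this up to a logarithm for piecewise-linear activations and arbitrary weights. For deeper networks, Bubeck & Sellke (2021) showed that $\tilde\Omega(nd)$ parameters are needed when the weights are polynomially bounded. From depth three on, this guarantees only a width of $\tilde\Omega(\sqrt{nd})$, and it says nothing about the spectrum of the activations. We recover nearly one neuron per example at every constant depth, and we count principal components in place of neurons. Our notion of robustness includes the hidden layers, which cannot be avoided by Proposition 1. If the depth may grow with $n$, even logarithmic width suffices for robustness to small input perturbations (Egosi et al., 2025).

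Arora et al. (2018) and Wei & Ma (2020) derived generalization bounds from stability under hidden-layer perturbations, and Suzuki et al. (2020) derived them from nearly low-rank activations. These bounds involve the widths or the norms of the weight matrices. The bounds of Bartlett et al. (2017) and Golowich et al. (2018) also need more than spectral norms, and Vardi et al. (2022) showed that spectral norms alone are insufficient when the input dimension is unrestricted. To our knowledge, Theorem 3 is the first capacity bound for deep networks that uses only spectral norms, is independent of the width, and is subexponential in $d$.

Anil et al. (2019) asked whether spectrally normalized networks with sorting activations approximate all 1-Lipschitz functions. Corollary 1 rules this out at depth $o(d)$ when the sorting is in pairs. It leaves unrestricted depth open.

Our proofs combine three known tools. These are low-degree approximation of Lipschitz functions in mean square (see Hsu et al., 2021), sensitivity sampling (Langberg & Schulman, 2010; used for pruning by Baykal et al., 2019), and the counting of sign patterns (Warren, 1968; Goldberg & Jerrum, 1995). The new step is to alternate them, one layer at a time.

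Section 5 discusses the scope of the results.

## 2. Necessity of Rich Activations

Let $d\ge2$, and let $u_1,\dots,u_n$ be independent and uniform on the unit sphere $\mathbb S\subset\mathbb R^d$. The inputs are $x_i=\Psi(u_i)$, where $\Psi$ is a fixed 1-Lipschitz map from $\mathbb S$ into the unit ball of some Euclidean space. The main example is $\Psi(u)=u$. In general, $d$ plays the role of the intrinsic dimension of the data. All vector norms are Euclidean.

A ReLU network of depth $L\ge2$ computes $h_0(x)=x$ and $h_j(x)=G_j(h_{j-1}(x))$, where

$$G_j(z)=(W_jz+b_j)_+\quad\forall j\in[L-1],\qquad G_L(z)=W_Lz+b_L\in\mathbb R.\tag{2}$$

An input $x$ is *$\epsilon$-stable* if

$$\|G_j(h_{j-1}(x)+\xi)\|\le1\qquad\forall j\in[L-1],\ \forall\,\|\xi\|\le\epsilon.\tag{3}$$

An example $(x,y)$ with $y=\pm1$ is *$\epsilon$-robustly classified* if $x$ is $\epsilon$-stable and

$$y\,G_L(h_{L-1}(x)+\xi)>0\qquad\forall\,\|\xi\|\le\epsilon.\tag{4}$$

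These conditions perturb one layer at a time. They hold whenever the label stays correct and the activations stay in the unit ball under the simultaneous perturbations of Nar & Sastry (2020), taken in Euclidean or $\ell_\infty$ balls of radius $\epsilon$. Some normalization is needed, because scaling up a hidden layer makes perturbations of fixed radius negligible without changing the function computed. With (3), the radius $\epsilon$ is measured relative to the size of the activations.

Let $\mathcal R\subset[n]$ index the $\epsilon$-stable inputs, and let $H_j$ be the matrix with rows $h_j(x_i)$, $i\in\mathcal R$. The total energy $\|H_j\|_F^2/n$ is at most one. The *peak energy* of the layer keeps only the $s$ largest responses of each neuron:

$$\mathrm{pk}_j(s)=\frac1n\sum_k\ \max_{T\subset\mathcal R,\ |T|\le s}\ \sum_{i\in T}h_{j,k}(x_i)^2.$$

If every neuron responds equally to all examples, the peak energy is at most $s/n$. For the layer (1), it is a constant already at $s=1$.

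Given $\epsilon,\gamma\in(0,1]$, set

$$D=\left\lceil(20/\epsilon)^{2L}/\gamma^3\right\rceil,\qquad s=\left\lceil C_0N^9\log^2n\right\rceil.\tag{5}$$

Here $C_0$ is a large absolute constant, and $N\le(d+1)^D$ is the dimension of the space of polynomials of degree at most $D$ on $\mathbb S$.

**Theorem 1.** *Assume $n\ge\max(s,3)$. With probability at least $1-1/n$ over the inputs, every network (2) of depth $L$, with any widths and weights, satisfies at least one of the following.*

*(a) There are polynomial maps $P_1,\dots,P_{L-1}$ of degree at most $D$ such that, for all but $\gamma n/2$ of the indices $i\in\mathcal R$,*

$$\|h_j(x_i)-P_j(u_i)\|\le\gamma\epsilon\qquad\forall j\in[L-1].$$

*(b) Some hidden layer has $\mathrm{pk}_j(s)>1/D$, and for this layer*

$$\frac1n\|H_j-B\|_F^2\ge\frac1{8D}\qquad\text{whenever}\quad\operatorname{rank}B\le\frac{n}{16D^2s}.$$

The proof is in Appendix A. In case (a), most activations of each layer lie near a subspace of dimension $N$, which does not grow with $n$. In case (b), some layer retains a constant amount of energy after its first $n/(d^{O(1)}\log^2 n)$ principal components are removed.

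The difficulty in the proof is the difference between the sample and the population. Every Lipschitz map on the sphere is close in mean square to a low-degree polynomial, yet it can take arbitrary bounded values on exponentially many sample points. Counting parameters excludes this only for widths below about $\sqrt{nd}$.

We therefore proceed by induction over the layers. If the input of a layer is nearly polynomial, each of its neurons has only about $N$ effective parameters. If its peak energy is also small, the layer can be replaced by a random selection of far fewer than $n/N$ neurons. This smaller layer behaves on the sample as it does on the population, where it is nearly polynomial.

A low-degree polynomial cannot fit noise, which gives the following law.

**Theorem 2.** *In the setting of Theorem 1, draw each label $y_i\in\{\pm1\}$ independently from a fixed conditional distribution given $x_i$, and let $a^*$ be the Bayes accuracy. With probability at least $1-2/n$, every network of depth $L$ that classifies at least $(a^*+\gamma)n$ of the examples $\epsilon$-robustly satisfies (b).*

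The proof is in Appendix B. For fixed $L,\epsilon,\gamma$ and $d=n^{o(1)}$, some hidden layer thus needs $n^{1-o(1)}$ principal components, and at least as many neurons. For uniformly random labels, a robust training accuracy of 51% is enough to force this.

## 3. Reinterpreting Spectral Normalization

A standard way to certify robustness is to make every layer a contraction. Call $f=G_L\circ\dots\circ G_1$ *spectrally normalized* if it has a scalar output and

$$G_j(z)=\phi_j(W_jz+b_j),\qquad\|W_j\|_2\le1,$$

where $\phi_j$ applies a 1-Lipschitz function to each coordinate. These functions may be learned and may differ between neurons. Sorting in pairs is included, since it applies an absolute value to one coordinate between two orthogonal maps.

The layer (1) has a small gain near each example, because only one of its neurons is active there. Its spectral norm, however, is at least $3\sqrt{n/d}$. The next theorem shows that a bound on the spectral norms removes the rich alternative altogether.

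**Theorem 3.** *Let $D\ge1$ be any integer, let $N$ be as above, and assume $n\ge C_0N^{10}$. With probability at least $1-1/n$, every spectrally normalized network $f$, of any depth $L$ and any widths, admits a polynomial $p$ of degree at most $D$ with*

$$\frac1n\sum_{i=1}^n\big(f(x_i)-p(u_i)\big)^2\le\frac{2(L+1)}D,\qquad\mathbb E\big(f(\Psi(u))-p(u)\big)^2\le\frac{2(L+1)}D.$$

*If the labels are independent uniform signs, then with probability at least $1-n^{-1/2}$ every such network has*

$$\min_i\,y_if(x_i)\le4\sqrt{L/D}.$$

The largest admissible $D$ gives the margin bound $O(\sqrt{L\log d/\log n})$. Taking $n$ exponential in $d$ gives a lower bound for approximation.

**Corollary 1.** *There is $c>0$ such that, for every large $d$, some 1-Lipschitz function on $\mathbb S$ has the following property. Every network of depth $L$ with coordinatewise 1-Lipschitz activations that approximates it uniformly within $1/4$ satisfies*

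$$L\prod_{j=1}^L\|W_j\|_2^2\ge cd,$$

*whatever its widths.*

Both statements are proved in Appendix C.

## 4. Matching Constructions

For $n\le e^{d/20}$ uniform points on $\mathbb S$, we have

$$|x_i^\top x_{i'}|\le1/2\qquad\forall i\ne i'\tag{6}$$

with probability at least $1-e^{-d/40}$, because each pair fails with probability at most $2e^{-d/8}$.

**Proposition 1.** *Let $n\ge4$ unit vectors satisfy (6), and give them arbitrary labels $\pm1$.*

*(a) A ReLU network of depth three and width at most $8n$ classifies all of them $\frac1{20}$-robustly, even when all layers are perturbed at once.*

*(b) If $n=\lfloor e^{d/20}\rfloor$ and $d$ is large, a ReLU network of depth three and width at most $n^{1-c}$ classifies all of them correctly under input perturbations of radius $\frac1{20}$. Here $c>0$ is an absolute constant.*

*(c) A spectrally normalized network of depth three has $y_if(x_i)=1/(16\sqrt{\log n})$ for all $i$.*

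The proof is in Appendix D. Part (a) shows that Theorem 2 is tight up to the factor $d^{O(1)}\log^2n$. For the sample size in (b) and random labels, Theorem 2 requires width $n/(\log n)^{O(1)}$ at every constant depth and radius. Perturbing the hidden layers therefore demands polynomially more richness than perturbing the input. For the same sample size, (c) matches the bound $O(\sqrt{L/d})$ from Theorem 3 at constant depth.

## 5. Discussion

**Reading a principal component plot.** Nar & Sastry (2020) interpreted rapidly decaying activation spectra as a sign of non-robustness. Under its assumptions, Theorem 2 supports this reading. If every hidden layer is accurately described by few components, the robust training accuracy cannot substantially exceed the Bayes accuracy. The restriction to networks that fit noise is essential, since a constant classifier is robust and needs no richness.

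**Superposition.** Elhage et al. (2022) observed in small models that storing many features in few dimensions goes together with adversarial vulnerability. The peak-energy conclusion is a related necessity statement for memorized examples. In some layer, a constant share of the energy must come from the responses of each neuron to its top $d^{O(1)}\log^2n$ examples.

**Limitations.** The results are asymptotic. The degree in (5) is exponential in the depth, and Theorems 1 and 2 say nothing when $n$ is a small power of $d$. They do not cover normalization layers or attention, and they do not address whether training finds a robust network. We do not know whether the loss $d^{O(1)}$ in the rank bound can be removed, or whether the dependence on $L$ in Theorem 3 is optimal.

# Appendices

## A. Proof of Theorem 1

Throughout Appendices A–C, "polynomial" means a polynomial of degree at most $D$ on $\mathbb S$, possibly vector-valued. Note that $D<N\le\binom{D+d}D$. The letter $C$ denotes absolute constants that do not depend on $C_0$.

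### A.1. Standard Facts

For a Lipschitz map $F:\mathbb S\to\mathbb R^m$ with tangential derivative $\nabla F$ and spherical harmonic components $F_k$, we have (Dai & Xu, 2013)

$$\mathcal E(F):=\frac{\mathbb E\|\nabla F\|_F^2}{d-1}=\sum_{k\ge0}\frac{k(k+d-2)}{d-1}\,\mathbb E\|F_k\|^2.$$

The $k$-th coefficient is at least $k$. Hence the projection $\pi F=\sum_{k\le D}F_k$ satisfies

$$D\,\mathbb E\|F-\pi F\|^2+\mathcal E(\pi F)\le\mathcal E(F),\qquad\mathbb E\|F-\mathbb EF\|^2\le\mathcal E(F).\tag{7}$$

Bounding each directional derivative gives

$$\mathcal E(\Psi)\le1,\qquad\mathcal E(G\circ F)\le\Lambda^2\mathcal E(F)\quad\text{if }G\text{ is }\Lambda\text{-Lipschitz}.\tag{8}$$

By rotation invariance, the squares of an orthonormal basis of polynomials sum to $N$ at every point. Every polynomial map therefore obeys

$$\|P(u)\|^2\le N\,\mathbb E\|P\|^2\qquad\forall u\in\mathbb S.\tag{9}$$

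We also use the following three results.

- **Uniform convergence** (Vapnik & Chervonenkis, 1971). Suppose a class of sets cuts at most $\Gamma$ subsets out of any $2n$ points. With probability at least $1-\delta$, the sample frequency of every set in the class is within $C\sqrt{\log(2\Gamma/\delta)/n}$ of its probability.
- **Sign patterns** (Warren, 1968; Goldberg & Jerrum, 1995). Any $q$ real polynomials of degree at most four in $p$ variables have at most $(Cq)^p$ sign patterns in $\{-,0,+\}^q$.
- **Chernoff bounds.** Consider the average of $M$ independent copies of a variable in $[0,S]$ with mean $\mu$. It is below $\mu/2$ with probability at most $e^{-M\mu/(8S)}$. If $\mu\le1$, it exceeds $2$ with probability at most $e^{-M/(3S)}$.

### A.2. Three Lemmas

The first lemma turns bounded activations into a bounded gain.

**Lemma 1.** *Let $G(z)=(Wz+b)_+$, and let $K$ be a convex set with $\|G(z+\xi)\|\le\beta$ for all $z\in K$ and $\|\xi\|\le\rho$. At each $z\in K$, the rows of $W$ with nonnegative preactivation form a matrix of spectral norm at most $\sqrt2\beta/\rho$. Moreover, $G$ is $(\sqrt2\beta/\rho)$-Lipschitz on $K$.*

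*Proof.* Each such row $w_k$ satisfies $(w_k^\top\xi)_+\le G_k(z+\xi)$. Summing the squares for $\xi$ and for $-\xi$ gives $\sum_k(w_k^\top\xi)^2\le2\beta^2$ over these rows, whenever $\|\xi\|\le\rho$. Along a segment in $K$, the map $G$ is piecewise affine and its derivative involves only such rows. ■

The second lemma compares a small layer on the sample and on the population. Fix a $\frac12$-net $\mathcal V$ of the unit sphere of $\mathbb R^N$ with $|\mathcal V|\le5^N$. Its convex hull contains the ball of radius $\frac12$. Set

$$S=\frac{258\,nN}{s\epsilon^2},\qquad M=\lceil8S(D+N+\log n)\rceil.$$

Since $s\le n$ and $\epsilon^{-2}\le D\le N$, we have

$$N\le M\le CnN^3\log n/s\le n.\tag{10}$$

For a ReLU layer $g:\mathbb R^N\to\mathbb R^M$, define

$$K_g=\{z:\ \|g(z+\epsilon v/2)\|^2\le2\quad\forall v\in\mathcal V\}.$$

The function $\|g\|^2$ is convex. Thus $K_g$ is closed and convex, and $\|g\|^2\le2$ within distance $\epsilon/4$ of $K_g$. By Lemma 1, $g$ is $(8/\epsilon)$-Lipschitz on $K_g$.

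**Lemma 2.** *With probability at least $1-1/(2n)$, the following holds for all such $g$, all polynomials $P:\mathbb S\to\mathbb R^N$, and all polynomials $Q:\mathbb S\to\mathbb R^M$ with $\mathbb E\|Q\|^2\le2$. The function*

$$\ell(u)=\mathbb I\{P(u)\in K_g\}\,\|g(P(u))-Q(u)\|^2$$

*satisfies $\frac1n\sum_i\ell(u_i)\le\mathbb E\ell+1/D$.*

*Proof.* By (9), $0\le\ell\le(\sqrt2+\sqrt{2N})^2\le8N$. The sets $\{\ell>t\}$ with $t\ge0$ are described by $t$ and the coefficients of $g,P,Q$. These are at most $p=5MN$ real parameters.

Fix $2n$ points $u$. The preactivations of $g$ at $P(u)+\epsilon v/2$, for $v\in\mathcal V\cup\{0\}$, are at most $4nM5^N$ expressions of degree at most two in the parameters. Once their signs are fixed, membership of the points in $\{\ell>t\}$ is decided by the signs of at most $4n5^N$ expressions of degree at most four. Hence $\Gamma\le(CnM5^N)^{2p}$, and $\log\Gamma\le CMN^2\log n$.

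Apply uniform convergence and integrate over $t\in[0,8N]$. By (10), the deviation is at most

$$CN\sqrt{\frac{MN^2\log n}n}\le C\sqrt{\frac{N^7\log^2n}s}\le\frac1D$$

for large $C_0$. ■

The third lemma derives the rank statement in (b) from the peak energy.

**Lemma 3.** *Let $H$ have at most $n$ rows, each of norm at most one. Suppose a set $\Omega$ of entries, with at most $s$ in each column, satisfies $\sum_\Omega H_{ik}^2\ge\tau n$ for some $\tau>0$. Then $\|H-B\|_F^2\ge\tau n/8$ whenever $\operatorname{rank}B\le r:=\tau^2n/(16s)$.*

*Proof.* Let $\Pi$ be the orthogonal projection onto the column space of $B$. Its trace is at most $r$, so at most $\tau n/2$ rows have $\Pi_{ii}>2r/(\tau n)$. Delete their entries from $\Omega$. The remaining set $\Omega'$ satisfies $\sum_{\Omega'}H_{ik}^2\ge\tau n/2$.

Every column $a$ of $H$ obeys $(\Pi a)_i^2\le\Pi_{ii}\|a\|^2$. Therefore

$$\sum_{\Omega'}(\Pi H)_{ik}^2\le s\,\frac{2r}{\tau n}\,\|H\|_F^2\le\frac{\tau n}8.$$

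It follows that $\|H-B\|_F\ge\|H-\Pi H\|_F\ge\sqrt{\tau n/2}-\sqrt{\tau n/8}=\sqrt{\tau n/8}$. ■

### A.3. Induction over the Layers

The function $\|\Psi-\pi\Psi\|^2$ takes values in $[0,4N]$. By Hoeffding's inequality, its sample mean exceeds its expectation by at most $1/D$, except with probability $e^{-n/(8N^2D^2)}\le1/(2n)$. Fix a sample for which this and Lemma 2 both hold.

Fix also a network. If $\mathrm{pk}_j(s)>1/D$ for some hidden layer, Lemma 3 gives (b). We therefore assume

$$\mathrm{pk}_j(s)\le1/D\qquad\forall j\in[L-1]\tag{11}$$

and prove (a).

For a matrix $A$ with rows $A_i$ indexed by a set $I\subset[n]$, define

$$J(A)=\min_{P\text{ polynomial}}\Big\{\frac1n\sum_{i\in I}\|A_i-P(u_i)\|^2+\frac{\mathcal E(P)}D\Big\}.$$

The minimum is attained, since the objective is a nonnegative quadratic on a finite-dimensional space. The function $J$ is a positive semidefinite quadratic form, so $\sqrt J$ obeys the triangle inequality. It is additive over the columns of $A$, and $J(A)\le\|A\|_F^2/n$.

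Put $I_0=\mathcal R$. For $j=0,\dots,L-1$, let $\alpha_j^2$ be the value of $J$ on the matrix with rows $h_j(x_i)$, $i\in I_j$. Let $P_j$ be a minimizer, and set

$$I_{j+1}=\{i\in I_j:\ \|h_j(x_i)-P_j(u_i)\|\le\gamma\epsilon/2\}.$$

Using $\pi\Psi$ as a competitor, (7) and (8) give $\alpha_0^2\le2/D$. We will show that

$$\alpha_j\le\frac{18}\epsilon\,\alpha_{j-1}+\frac3{\sqrt D}\qquad\forall j\in[L-1].\tag{12}$$

By induction, (12) gives $\alpha_j\le2(20/\epsilon)^j/\sqrt D$. Markov's inequality then yields

$$|\mathcal R\setminus I_L|\le\frac{4n}{\gamma^2\epsilon^2}\sum_{j=0}^{L-1}\alpha_j^2\le\frac{32\,n\,(20/\epsilon)^{2L}}{400\,D\gamma^2}\le\frac{\gamma n}2,$$

which is (a).

To prove (12), fix $j$ and write $\alpha=\alpha_{j-1}$ and $I=I_j$. We may assume that $I$ is nonempty. Let $H$ be the matrix with rows $h_j(x_i)$, $i\in I$.

**Step 1: Replacing the input of the layer by a polynomial.** The values of $P_{j-1}$ span at most $N$ dimensions. Choosing orthonormal coordinates on this span, we can write $P_{j-1}=UP$, where $P:\mathbb S\to\mathbb R^N$ is a polynomial and

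$$\|U\|_2\le1,\qquad\|P(u)\|=\|P_{j-1}(u)\|,\qquad\mathcal E(P)=\mathcal E(P_{j-1})\le D\alpha^2.$$

Put $z_i=P(u_i)$ and $G(z)=G_j(Uz)$, and write the $k$-th coordinate of $G$ as $(w_k^\top z+b_k)_+$. By (3) and the definition of $I$,

$$\|z_i\|\le3/2,\qquad\|G(z_i+\xi)\|\le1\qquad\forall i\in I,\ \forall\,\|\xi\|\le\epsilon/2.\tag{13}$$

Let $A$ be the matrix with rows $G(z_i)$, $i\in I$. By Lemma 1, $G_j$ is $(3/\epsilon)$-Lipschitz on the ball of radius $\epsilon/2$ around each $h_{j-1}(x_i)$. Hence

$$\|H-A\|_F/\sqrt n\le3\alpha/\epsilon.\tag{14}$$

**Step 2: Removing rarely active neurons.** Call a neuron *rare* if its column in $A$ has at most $s$ nonzero entries, and *common* otherwise. Split $A=A^{\rm r}+A^{\rm c}$ accordingly. Comparing $A$ with $H$ on the support of $A^{\rm r}$, we obtain from (11) and (14) that

$$\|A^{\rm r}\|_F/\sqrt n\le1/\sqrt D+3\alpha/\epsilon.\tag{15}$$

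It remains to prove

$$J(A^{\rm c})\le128\alpha^2/\epsilon^2+2/D,\tag{16}$$

because (14), (15), (16) and the triangle inequality for $\sqrt J$ imply (12). We may assume $J(A^{\rm c})\ge1/D$.

**Step 3: Sampling the common neurons.** By (13) and Lemma 1, the neurons active at any one $z_i$ satisfy $\sum_k\|w_k\|^2\le8N/\epsilon^2$. Each common neuron is active at more than $s$ of the $z_i$, so

$$\sum_{k\text{ common}}\|w_k\|^2\le\frac{8nN}{s\epsilon^2}.$$

Fix $i_0\in I$ and put $c_k=(w_k^\top z_{i_0}+b_k)_++4\|w_k\|$. This number bounds neuron $k$ on the ball of radius two, and it is positive for every common neuron. Moreover,

$$S':=\sum_{k\text{ common}}c_k^2\le2+\frac{256\,nN}{s\epsilon^2}\le S.$$

Draw $M$ common neurons independently, choosing $k$ with probability $c_k^2/S'$, and multiply each by $\sqrt{S'/(Mc_k^2)}$. Together they form a ReLU layer $g:\mathbb R^N\to\mathbb R^M$. Let $A^g$ be the matrix with rows $g(z_i)$, $i\in I$.

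For $i\in I$ and $v\in\mathcal V$, the number $\|g(z_i+\epsilon v/2)\|^2$ is an average of $M$ independent copies of a variable in $[0,S]$. Its mean is at most one by (13). Likewise, the $k$-th column of $A$ contributes at most $c_k^2$ to $J$, so $J(A^g)$ is such an average with mean $J(A^{\rm c})\ge1/D$. Our choice of $M$ gives

$$n5^Ne^{-M/(3S)}+e^{-M/(8SD)}<1.$$

By the Chernoff bounds, some outcome of the sampling therefore satisfies

$$z_i\in K_g\quad\forall i\in I,\qquad J(A^{\rm c})\le2J(A^g).\tag{17}$$

**Step 4: Passing to the population.** Let $\Pi_g$ be the nearest-point projection onto the nonempty closed convex set $K_g$. Put

$$F=g\circ\Pi_g\circ P,\qquad Q=\pi F.$$

The map $g\circ\Pi_g$ is globally $(8/\epsilon)$-Lipschitz, and its squared norm is at most two. Hence $\mathcal E(F)\le64D\alpha^2/\epsilon^2$ by (8), and $\mathbb E\|Q\|^2\le2$.

For these $g,P,Q$, the function $\ell$ of Lemma 2 is at most $\|F-Q\|^2$ everywhere. By (17), it equals $\|g(z_i)-Q(u_i)\|^2$ at $u_i$ for each $i\in I$. Using $Q$ as a competitor, Lemma 2 and (7) give

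$$J(A^g)\le\mathbb E\|F-Q\|^2+\frac1D+\frac{\mathcal E(Q)}D\le\frac{\mathcal E(F)+1}D\le\frac{64\alpha^2}{\epsilon^2}+\frac1D.$$

Together with (17), this proves (16). ■

## B. Proof of Theorem 2

Consider the sets $\{(u,y):y\,p(u)>0\}$, where $p$ ranges over the scalar polynomials. Each has probability at most $a^*$, and they cut at most $(Cn)^N$ subsets out of any $2n$ points. With probability at least $1-1/n$, all their sample frequencies are therefore at most

$$a^*+C\sqrt{N\log n/n}<a^*+\gamma/2.$$

The last inequality uses $n\ge s$ and $N\ge\gamma^{-3}$.

Suppose that this event and the event of Theorem 1 both hold, and that a network as in the statement satisfies (a). At least $(a^*+\gamma/2)n$ robustly classified examples then have $\|h_{L-1}(x_i)-P_{L-1}(u_i)\|\le\epsilon$. By (4), the polynomial $p=G_L\circ P_{L-1}$ has $y_i\,p(u_i)>0$ on all of them. This is a contradiction, so the network satisfies (b). ■

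## C. Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* We first treat a single neuron. Let $q$ be a scalar polynomial with $\mathbb Eq^2\le1$, let $\phi$ be 1-Lipschitz with $\phi(0)=0$, and put $t=\phi(q)-\pi\phi(q)$. We claim that, with probability at least $1-1/(2n)$, all such functions satisfy

$$\frac1n\sum_it(u_i)^2\le\mathbb Et^2+D^{-2}.\tag{18}$$

By (9), $|q|\le\sqrt N$ and $|t|\le2\sqrt N$. If $\phi(q)$ changes uniformly by at most $\eta=1/(32ND^2)$, then $t$ changes by at most $2\eta\sqrt N$, and $t^2$ by at most $1/(4D^2)$.

The polynomials $q$ have a uniform $\eta/2$-net of size $(C\sqrt N/\eta)^N$. The functions $\phi$ on $[-\sqrt N,\sqrt N]$ have one of size $e^{C\sqrt N/\eta}$. The product of these nets has size at most $e^{CN^{7/2}}$. For each of its members, Hoeffding's inequality bounds the probability of an upward deviation of $1/(2D^2)$ by $e^{-n/(32N^6)}$. Since $n\ge C_0N^{10}$, a union bound proves (18).

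Hoeffding's inequality also gives the analogue of (18) for the single function $\|\Psi-\pi\Psi\|^2$, with probability at least $1-1/(2n)$. Fix a sample on which both events hold.

If $L+1>D$, the constant polynomial $p=f(0)$ proves the first assertion, because $f$ is 1-Lipschitz. Otherwise, define

$$F_0=\Psi,\qquad P_j=\pi F_j,\qquad T_j=F_j-P_j,\qquad F_{j+1}=G_{j+1}\circ P_j.$$

By (7) and (8),

$$D\,\mathbb E\|T_j\|^2+\mathcal E(P_j)\le\mathcal E(F_j),\qquad\mathcal E(F_{j+1})\le\mathcal E(P_j),\qquad\mathcal E(F_0)\le1.$$

These inequalities telescope to give $\sum_{j=0}^L\mathbb E\|T_j\|^2\le1/D$, and they show that $\mathcal E(P_j)\le1$ for all $j$.

For $j\ge1$, let $\sigma_k^2$ be the variance of the $k$-th coordinate of $W_jP_{j-1}+b_j$. Centering and rescaling this coordinate shows that the $k$-th coordinate of $T_j$ is $\sigma_k$ times a function $t$ covered by (18). Moreover, $\sum_k\sigma_k^2\le\mathcal E(P_{j-1})\le1$ by (7). Hence

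$$\frac1n\sum_i\|T_j(u_i)\|^2\le\mathbb E\|T_j\|^2+D^{-2}\qquad\forall j=0,\dots,L.$$

Take $p=P_L$. Every layer is 1-Lipschitz, so $|f(\Psi(u))-p(u)|\le\sum_{j=0}^L\|T_j(u)\|$ for all $u$. By the Cauchy–Schwarz inequality, the mean squared error on the sample and on the population is at most

$$(L+1)\Big(\frac1D+\frac{L+1}{D^2}\Big)\le\frac{2(L+1)}D.$$

For the margin bound, let $\Pi$ project $\mathbb R^n$ onto the space of vectors $(p(u_i))_i$, where $p$ ranges over the scalar polynomials. Since $\mathbb E\|\Pi y\|^2\le N$, we have $\|\Pi y\|^2\le n/D$ except with probability $ND/n$. Both labels occur except with probability $2^{1-n}$. The total failure probability is at most $n^{-1/2}$.

If the margin is positive, $f$ takes both signs on the sample, so the entries of $\mathbf f=(f(x_i))_i$ are at most two in absolute value. Therefore

$$n\min_iy_if(x_i)\le\langle\Pi y,\mathbf f\rangle+\langle y,\mathbf f-\Pi\mathbf f\rangle\le\frac{2n}{\sqrt D}+n\sqrt{\frac{2(L+1)}D}\le4n\sqrt{\frac LD}.\qquad\blacksquare$$

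*Proof of Corollary 1.* Take $\Psi(u)=u$, $n=\lfloor e^{d/20}\rfloor$ and $D=\lfloor c_1d\rfloor$. For a small constant $c_1$ and large $d$,

$$N\le\big(e(D+d)/D\big)^D\le e^{d/400},$$

so Theorem 3 applies. Fix a labeled sample that satisfies both its margin bound and (6). The points are at distance at least one from each other, so $x_i\mapsto y_i/2$ extends to a 1-Lipschitz function on $\mathbb S$.

A network $f$ within $1/4$ of this function has margin at least $1/4$. Put $\Lambda=\prod_j\|W_j\|_2$, which is positive because $f$ is not constant. If $\phi$ is 1-Lipschitz, so is $t\mapsto\phi(\lambda t)/\lambda$ for every $\lambda>0$. Rescaling the layers thus makes $f/\Lambda$ spectrally normalized. Hence $1/(4\Lambda)\le4\sqrt{L/D}$, that is, $L\Lambda^2\ge D/256$. ■

## D. Proof of Proposition 1

**(a)** Use (1) as the first layer. Within distance $\frac1{20}$ of $x_i$, its output is $te_i$ with $t\in[0.45,0.75]$, where $e_i$ is the $i$-th standard basis vector.

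Let $m\in[n,2n)$ be a power of two, and let $a_1,\dots,a_n\in\{\pm m^{-1/2}\}^m$ be orthonormal columns of a normalized Hadamard matrix. Define $W_2:\mathbb R^n\to\mathbb R^{4m}$ by

$$W_2e_i=\begin{cases}(a_i,-a_i,0,0)/\sqrt2&\text{if }y_i=1,\\(0,0,a_i,-a_i)/\sqrt2&\text{if }y_i=-1.\end{cases}$$

Let $W_3$ have $2m$ entries equal to $1/\sqrt{4m}$, followed by $2m$ entries equal to $-1/\sqrt{4m}$. Both matrices have spectral norm one, and

$$W_3(W_2\,te_i)_+=y_it/\sqrt8\qquad\forall t\ge0.\tag{19}$$

This use of the kink of the ReLU is in the spirit of Vardi et al. (2022).

Perturbations of the two hidden layers change the output by at most $1/10$, which is less than $0.45/\sqrt8$. All activations have norm at most $0.8$.

**(b)** We use the powering and grouping idea of Valiant (2015). Put $k=\lfloor c_2d\rfloor$ and $\theta=0.95^k$. Split the examples into $\lceil n/q\rceil$ groups $T$ of size at most $q=\lfloor1.7^k/8\rfloor$, and define

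$$p_T(x)=\sum_{i\in T}y_i(x_i^\top x)^k.$$

If $\|x-x_i\|\le\frac1{20}$, then $(x_i^\top x)^k\ge\theta$. In any one group, the terms other than the $i$-th sum to at most $q\cdot0.55^k\le\theta/8$ in absolute value.

The functions $(x_i^\top x)^k$ span a space of dimension $N'\le\binom{d+k}k$. Choose among them a basis of maximal volume. By Cramer's rule, each of these functions has coefficients in $[-1,1]$ in this basis, so each $p_T$ has coefficients in $[-q,q]$.

The function $t^k$ is $2^k$-Lipschitz on $[-1.05,1.05]$. Piecewise-linear interpolation with $O(qN'3^k)$ ReLUs therefore approximates it there within $\theta/(8qN')$. Doing this for each basis function gives a first layer of width $O(6^kN'^2)$, which is at most $\sqrt n$ for small $c_2$ and large $d$. Affine combinations of this layer provide functions $\hat p_T$ with $|\hat p_T-p_T|\le\theta/8$ on the ball of radius $1.05$.

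Let the output be

$$\sum_T\Big[(\hat p_T-\theta/2)_+-(-\hat p_T-\theta/2)_+\Big].$$

Within distance $\frac1{20}$ of $x_i$, the group containing $i$ has $y_i\hat p_T\ge3\theta/4$, and every other group has $|\hat p_T|\le\theta/4$. The output thus has sign $y_i$. The second layer has width $2\lceil n/q\rceil\le n^{1-c}$.

**(c)** Put $\kappa=4\log n$, draw $\omega_1,\dots,\omega_m$ independently from $\mathcal N(0,\kappa I)$, and set $\lambda=2\sqrt{m\kappa}$. Let the first layer have the $2m$ coordinates $\cos(\omega_k^\top x)/\lambda$ and $\sin(\omega_k^\top x)/\lambda$. Its weight matrix contains each row $\omega_k^\top/\lambda$ twice, and its activations $\cos(\lambda t)/\lambda$ and $\sin(\lambda t)/\lambda$ are 1-Lipschitz.

As $m\to\infty$, almost surely $W_1^\top W_1\to I/2$ and

$$h_1(x_i)^\top h_1(x_{i'})\to\frac1{4\kappa}\,e^{-\kappa\|x_i-x_{i'}\|^2/2}.$$

By (6), the exponential is at most $n^{-2}$ for $i\ne i'$. For large $m$ we therefore have $\|W_1\|_2\le1$, and the Gram matrix of the vectors $h_1(x_i)$ is at least $I/(8\kappa)$. Consequently, some matrix $V$ with $\|V\|_2\le1$ maps each $h_1(x_i)$ to $e_i/\sqrt{8\kappa}$.

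Complete the network with the ReLU layer of weights $W_2V$ and the output weights $W_3$ from part (a). By (19),

$$y_if(x_i)=\frac1{8\sqrt\kappa}=\frac1{16\sqrt{\log n}}.\qquad\blacksquare$$
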